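# Minimizing the junction tree size per slice of a connected dynamic Bayesian network is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic Bayesian network (dBN) is usually triangulated by cutting it at a small interface, triangulating one piece and repeating that piece. Chopin and Wuillemin (2010) showed how to find the smallest interface in polynomial time. We compare such triangulations with the unconstrained optimum, for networks that are connected once unrolled. Quality is measured by the long-run total size of the cliques per slice. We prove that some periodic triangulation is always optimal, that its period may have to be exponential in the number $h$ of variables per slice, and that deciding whether a given cost per slice can be beaten is PSPACE-complete. Hardness holds for binary variables with at most two parents, and the analogous problem for fill-in is PSPACE-hard. In contrast, for binary variables and connected slices, cutting at a suitable minimum interface every $S$ slices and triangulating the piece optimally loses a factor of at most $1+5h/S$. In the worst case, every triangulation of period $S$ loses a factor $\Omega(h/S)$.

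## 1 Introduction

A *dynamic Bayesian network* (Dean and Kanazawa, 1990) describes a process of any duration by a small graph that is repeated over time. Junction tree inference (Jensen et al., 1990) triangulates the unrolled graph and builds one table per maximal clique. The total size of these tables is the standard measure of its cost. On long sequences, the quantity to minimize is therefore the total size *per slice*.

Practical methods use *constrained* triangulations (Kjærulff, 1995; Darwiche, 2001; Murphy, 2002). They choose an *interface*, a set of nodes separating the past from the future, and repeat a triangulation of the piece between two copies of it. Bilmes and Bartels (2003) let the interface span several slices and let its copies be $S$ steps apart. Chopin and Wuillemin (2010) compute a minimum interface in polynomial time and cut at every step. Three questions underlie this work. How much is lost by the constraint? Does an optimal triangulation repeat, and how soon? How hard is it to find?

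We answer these questions for connected dBNs. An optimal triangulation can always be chosen to repeat, but possibly only after exponentially many slices, and deciding whether a given cost per slice can be improved is PSPACE-complete. Minimum interfaces nevertheless come arbitrarily close to the optimum if they are placed far enough apart. For binary variables and connected slices, the worst-case loss at period $S$ is a factor $\Theta(1+h/S)$. In particular, cutting at every step can lose a factor proportional to the number of variables per slice, whichever interface is used.

Section 2 sets up the notation and the properties of interfaces. Section 3 reviews earlier work and states the theorems. Section 4 proves the upper bounds, section 5 proves the lower bounds, and section 6 concludes.

## 2 Dynamic Bayesian networks

A dBN is given by the graph of a two-slice network (2-TBN) and the cardinalities of its variables, all at least 2. The slice $\mathbf X_t$ has $h$ variables. For a set $\mathbf B$ of nodes, $size(\mathbf B)$ is the product of their cardinalities and $N(\mathbf B)$ is the set of their neighbors outside $\mathbf B$. We put $s=size(\mathbf X_t)$. Logarithms are in base 2, so $|\mathbf B|\le\log size(\mathbf B)$.

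Let $\mathcal G^m_T$ be the moralized dBN on slices $0,\dots,T$. Let $\mathcal G$ be the moral graph obtained by unrolling the transition model over all integer times, and let $\tau$ be the shift by one slice. We write $\mathcal G[a,b]$ for the subgraph induced by slices $a,\dots,b$, and $\hat{\mathcal G}_T$ for $\mathcal G[0,T]$ with $\mathbf X_0$ and $\mathbf X_T$ each made complete. Then
$$\mathcal G[1,T-1]\subseteq\mathcal G_T^m\subseteq\hat{\mathcal G}_T .\tag{1}$$

**Definition 1.** A *triangulation* of a graph $F$ is a chordal supergraph on the same nodes. If $F$ is finite, the *cost* of a triangulation is the sum of the sizes of its maximal cliques, and $opt(F)$ is the least cost. We put $\omega_T=opt(\hat{\mathcal G}_T)$.

We use three known facts.

* **(F1)** The maximal cliques of a finite chordal graph are no more numerous than its nodes, and form a tree decomposition, the junction tree. Completing the bags of a tree decomposition gives a triangulation whose maximal cliques are bags. Hence $opt(F)$ is the least total size of the bags in a tree decomposition of $F$, and it is monotone under taking subgraphs.
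* **(F2)** The optimum is attained by an inclusion-minimal triangulation (Bartels and Bilmes, 2006, Lemma 13).
* **(F3)** Let $\mathbf C$ be a maximal clique of a minimal triangulation of $F$. No component $\mathbf Q$ of $F-\mathbf C$ has $N(\mathbf Q)=\mathbf C$. Any two nodes of $\mathbf C$ that are not adjacent in $F$ lie in $N(\mathbf Q)$ for some component $\mathbf Q$ (Bouchitté and Todinca, 2001).

A *spine* of a tree decomposition of $\hat{\mathcal G}_T$ is a tree path from a bag containing $\mathbf X_0$ to a bag containing $\mathbf X_T$. The intersection of two consecutive bags of a spine meets every path from $\mathbf X_0$ to $\mathbf X_T$.

**Definition 2.** A triangulation of $\mathcal G$ is *$p$-periodic* if it is invariant under $\tau^p$ and its edges span a bounded number of slices. Its *rate* is the total size of its maximal cliques, counting one clique per orbit of $\tau^p$, divided by $p$.

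**Definition 3.** The dBN is *connected* if $\mathcal G$ is connected. In that case, $\rho\ge0$ is the least integer such that $\mathbf X_0$ lies in one component of $\mathcal G[-\rho,\rho]$, and $r=2\rho+1$. The dBN has *connected slices* if $r=1$.

All dBNs in this paper are connected.

**Proposition 1.** *We have $\rho<h$. The three sequences $opt(\mathcal G^m_T)/T$, $opt(\mathcal G[0,T])/T$ and $\omega_T/T$ have a common limit $\lambda$. Every periodic triangulation has rate at least $\lambda$.*

*Proof.* Let $\pi_j$ be the partition of $\mathbf X_0$ by the components of $\mathcal G[0,j]$. The partition $\pi_{j+1}$ is coarser than or equal to $\pi_j$, and it is determined by $\pi_j$ applied to slice 1. So the sequence is constant from $j=h-1$ on. The same holds towards the past. A path between two nodes of $\mathbf X_0$ splits into excursions to the future and to the past, so $\rho<h$.

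The sequence $\omega_T\le Ts^2$ is subadditive, so $\omega_T/T$ has a limit $\lambda$. By (1), it remains to show that $opt(\mathcal G[0,T])\ge\lambda T-o(T)$.

Take an optimal tree decomposition of $\mathcal G[0,T]$. Its bags have $O(\log T)$ nodes. Let $\mathbf Q_t$ be the component of $\mathcal G[t-\rho,t+\rho]$ containing $\mathbf X_t$. Each bag meets $O(\log T)$ of these sets. By averaging, there are $a\in[\rho,\sqrt T]$ and $b\in[T-\sqrt T,T-\rho]$ such that the bags meeting $\mathbf Q_a\cup\mathbf Q_b$ have total size $O(\sqrt T\log T)$. Add $\mathbf X_a$ to the bags meeting $\mathbf Q_a$, and $\mathbf X_b$ to those meeting $\mathbf Q_b$. Since $\mathbf Q_a$ and $\mathbf Q_b$ are connected, this is still a tree decomposition. Restricting it to slices $a,\dots,b$ gives $\omega_{b-a}\le opt(\mathcal G[0,T])+o(T)$.

Finally, a periodic triangulation of rate $x$ induces a triangulation of $\mathcal G[0,T]$ of cost at most $xT+O(1)$. □

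We call $\lambda$ the *optimal rate*. Its definition puts no constraint on the triangulations.

### 2.1 Interfaces and blocks

Let $\mathbf J$ be a set of nodes in slices $a,\dots,b$. All slices before $a-\rho$ lie in one component $\mathbf L(\mathbf J)$ of $\mathcal G-\mathbf J$. All slices after $b+\rho$ lie in one component $\mathbf R(\mathbf J)$.

**Definition 4.** The set $\mathbf J$ is an *interface* if $\mathbf L(\mathbf J)\ne\mathbf R(\mathbf J)$. An interface is *minimal* if no proper subset is an interface, that is, if $N(\mathbf L(\mathbf J))=N(\mathbf R(\mathbf J))=\mathbf J$. It is *minimum* if it has the least possible size, which we denote by $K$.

This is the notion of Chopin and Wuillemin (2010), read in a sufficiently long window. Note that $2\le K\le s$.

**Lemma 1.** *Let $\mathbf C$ be a minimal interface, or a maximal clique of a minimal triangulation of $\hat{\mathcal G}_T$. The times of any two nodes of $\mathbf C$ differ by at most $r(|\mathbf C|-1)$.*

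*Proof.* Otherwise, for some $t$, the set $\mathbf C$ avoids slices $t-\rho,\dots,t+\rho$ and has nodes on both sides of them. After deleting $\mathbf C$, the slice $\mathbf X_t$ lies in one component $\mathbf Q$, and no other component has neighbors on both sides. For an interface this gives $\mathbf L(\mathbf C)=\mathbf Q=\mathbf R(\mathbf C)$, which is impossible. For a clique, nodes on opposite sides are not adjacent in $\hat{\mathcal G}_T$. The second part of (F3) then gives $N(\mathbf Q)=\mathbf C$, contradicting the first. □

**Definition 5.** For minimal interfaces, write $\mathbf J\prec\mathbf J'$ if $\mathbf L(\mathbf J)\subsetneq\mathbf L(\mathbf J')$. This implies $\mathbf R(\mathbf J')\subsetneq\mathbf R(\mathbf J)$. The *block* $\mathcal B(\mathbf J,\mathbf J')$ is the graph induced by $(\mathbf L(\mathbf J')\cup\mathbf J')\setminus\mathbf L(\mathbf J)$, with $\mathbf J$ and $\mathbf J'$ each made complete.

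Suppose that $\mathbf J_0\prec\dots\prec\mathbf J_q=\tau^p\mathbf J_0$. The $q$ blocks of this chain and their translates by multiples of $p$ cover all edges of $\mathcal G$. Each node lies in consecutive blocks, and consecutive blocks intersect in their common interface. So triangulations of the $q$ blocks glue into a $p$-periodic triangulation, whose rate is at most their total cost divided by $p$.

**Lemma 2.** *Neither $\mathbf J$ nor $\mathbf J'$ is a maximal clique in any triangulation of $\mathcal B(\mathbf J,\mathbf J')$.*

*Proof.* The connected set $\mathbf L(\mathbf J')$ strictly contains $\mathbf L(\mathbf J)$, so it contains a node $u\in\mathbf J$. Each node of $\mathbf J'$ is joined to $u$ by a path through $\mathbf L(\mathbf J')$. The excursions of this path out of the block can be replaced by edges of the clique $\mathbf J$. Hence, in any triangulation of the block, deleting $\mathbf J'$ leaves a component adjacent to all of $\mathbf J'$. A chordal graph is its own minimal triangulation, so (F3) shows that $\mathbf J'$ is not a maximal clique. For $\mathbf J$, argue in the same way with $\mathbf R(\mathbf J)\supsetneq\mathbf R(\mathbf J')$. □

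A minimum interface $\mathbf I$ is *monotone* if $\mathbf I\prec\tau\mathbf I$.

**Proposition 2.** *Any minimum interface can be turned into a monotone minimum interface in polynomial time.*

*Proof.* Consider the sets $\mathbf P$ that contain all sufficiently early slices and avoid all sufficiently late ones. Each $N(\mathbf P)$ is an interface. Counting node by node,
$$size(N(\mathbf P\cup\mathbf P'))\cdot size(N(\mathbf P\cap\mathbf P'))\le size(N(\mathbf P))\cdot size(N(\mathbf P')).$$
So the sets with $size(N(\mathbf P))=K$ are closed under finite unions. Given a minimum interface $\mathbf J$, let $\mathbf P=\bigcup_{c\le0}\tau^c\mathbf L(\mathbf J)$. By Lemma 1, the terms with $c\le-r|\mathbf J|$ are redundant. The set $\mathbf P$ is connected and $\mathbf P\subsetneq\tau\mathbf P$, so $N(\mathbf P)$ is the required interface. □

Fix a monotone minimum interface $\mathbf I$. Put $\mathbf I_c=\tau^c\mathbf I$, $\mathbf L_c=\mathbf L(\mathbf I_c)$, $\mathbf R_c=\mathbf R(\mathbf I_c)$, and
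$$\lambda_S=opt(\mathcal B(\mathbf I_0,\mathbf I_S))/S .$$
This block has $hS+|\mathbf I|$ nodes. By gluing, $\lambda\le\lambda_S$.

## 3 Constrained triangulation and complexity

For a static network, it is NP-hard to minimize the cost (Wen, 1990) or the number of added edges (Yannakakis, 1981). For dBNs, Darwiche (2001) bounds the cliques of slice-by-slice elimination by the size of a slice times the size of an interface. The order MIN-ELIM of Chopin and Wuillemin (2010) achieves this bound with a minimum interface, away from the two ends. It completes every $\mathbf I_c$, so it corresponds to $S=1$. Bilmes and Bartels (2003) single out the total size of the repeated piece as the measure that governs long sequences, and leave $S$ as a parameter. They also point out that a triangulation of a long network need not show any periodicity. To our knowledge, the ratio $\lambda_S/\lambda$, the period of an optimal triangulation and the complexity of computing $\lambda$ had not been determined.

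Orlin (1981) showed that many NP-complete problems have PSPACE-complete periodic versions. Marathe et al. (1998) approximate several of them, including independent set, by cutting at regular intervals in the manner of Baker (1994). We use both ideas. The difficulty with triangulation is that it is not local: a cut completes a whole interface, and can multiply the size of a table by an exponential factor.

We study the following problem.

• OPTIMAL RATE

**Instance:** The 2-TBN of a connected dBN, and a rational number $\theta$.

**Question:** Is $\lambda<\theta$?

Call a dBN *simple* if it is connected, has connected slices, and all its variables are binary with at most two parents.

**Theorem 1.** OPTIMAL RATE *is PSPACE-complete. It is PSPACE-hard for simple dBNs with moral graphs of bounded degree, even when $\theta$ is the rate of a given 1-periodic triangulation that completes every translate of a minimum interface.*

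**Theorem 2.** *(a) Every connected dBN has a periodic triangulation of rate exactly $\lambda$ and period at most $s^{O(\log\log s)}$. For binary variables this is $2^{O(h\log h)}$.*

*(b) For infinitely many $h$, there is a simple dBN whose periodic triangulations of rate $\lambda$ all have period $2^{\Omega(h)}$.*

**Theorem 3.** *(a) For every connected dBN, every monotone minimum interface and every $S\ge1$,*
$$\lambda\le\lambda_S\le\Big(1+\frac{5r\log K}{S}\Big)\lambda .$$
*For binary variables and connected slices, the factor is at most $1+5h/S$.*

*(b) For infinitely many $h$, there is a simple dBN in which, for every $p$, every $p$-periodic triangulation has rate $\Omega(h/p)\cdot\lambda$.*

**Theorem 4.** *Given a simple dBN and a 1-periodic triangulation, it is PSPACE-hard to decide whether some periodic triangulation adds fewer edges per slice.*

**Remark.** Take $S=\lceil5r\log K/\varepsilon\rceil$ in Theorem 3(a). Approximating $\lambda$ within $1+\varepsilon$ then reduces to optimally triangulating one static graph, whose size is polynomial in the input and in $1/\varepsilon$.

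## 4 Upper bounds from minimum interfaces

We first show how to cut an arbitrary tree decomposition at minimum interfaces. We then use this operation to approximate $\lambda$ and to compute it.

### 4.1 Cutting a tree decomposition

An index $c$ is *admissible* if $\mathbf X_0\subseteq\mathbf L_c$ and $\mathbf X_T\subseteq\mathbf R_c$. The admissible indices form an interval of length $T-O(1)$. Choose some of them as *cuts*, and add the formal indices $\pm\infty$. We set $\mathbf I_{\pm\infty}=\mathbf L_{-\infty}=\mathbf R_{+\infty}=\emptyset$, and let $\mathbf L_{+\infty}$ contain all nodes.

For consecutive chosen indices $i<j$, the *piece* $(i,j)$ is the subgraph of $\hat{\mathcal G}_T$ induced by $(\mathbf L_j\cup\mathbf I_j)\setminus\mathbf L_i$, with $\mathbf I_i$ and $\mathbf I_j$ completed. Pieces between two cuts are blocks.

A set $\mathbf B$ *crosses* $c$ if it is contained in neither $\mathbf L_c$ nor $\mathbf R_c$. Let $q(\mathbf B)$ be the number of cuts that it crosses, and let
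$$\mu(\mathbf B)=\min\big(size(\mathbf B),\,K^2\sqrt{size(\mathbf B)}\big).$$

**Lemma 3.** *Given a tree decomposition of $\hat{\mathcal G}_T$, each piece $(i,j)$ has a tree decomposition with one bag $\mathbf B^{ij}$ for each original bag $\mathbf B$, such that:*

*(a) $\mathbf B^{ij}\subseteq\mathbf I_i$ if $\mathbf B\subseteq\mathbf L_i$, and $\mathbf B^{ij}\subseteq\mathbf I_j$ if $\mathbf B\subseteq\mathbf R_j$. In these two cases we call the copy $\mathbf B^{ij}$ trivial.*

*(b) The non-trivial copies of $\mathbf B$ have total size at most $size(\mathbf B)+q(\mathbf B)\mu(\mathbf B)$.*

*Proof.* The construction is a weighted form of the exchange argument of Bellenbaum and Diestel (2002). Fix bags $\mathbf Y\supseteq\mathbf X_0$ and $\mathbf Z\supseteq\mathbf X_T$. Restrict every bag to the piece. Add each $v\in\mathbf I_j$ to all bags on the tree path from the bags containing $v$ to $\mathbf Z$. Add each $v\in\mathbf I_i$ in the same way towards $\mathbf Y$. This is a tree decomposition of the piece. Let $\mathbf J^+\subseteq\mathbf I_j\setminus\mathbf B$ and $\mathbf J^-\subseteq\mathbf I_i\setminus\mathbf B$ be the nodes added to $\mathbf B$ by the two rules.

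We claim that $(\mathbf I_j\setminus\mathbf J^+)\cup(\mathbf B\cap\mathbf R_j)$ is an interface when $j$ is finite. Take a path from the far past to the far future, and let $v$ be its last node in $\mathbf I_j$. After $v$, the path stays in $\mathbf R_j$, which avoids $\mathbf X_0$. Its portion from $v$ to the first subsequent node of $\mathbf X_T$ therefore lies in $\hat{\mathcal G}_T$. If $v\in\mathbf J^+$, this portion meets $\mathbf B$, necessarily inside $\mathbf R_j$. This proves the claim.

Since $\mathbf I_j$ is minimum, $size(\mathbf J^+)\le size(\mathbf B\cap\mathbf R_j)$. Symmetrically, $size(\mathbf J^-)\le size(\mathbf B\cap\mathbf L_i)$. This gives (a). The sets $\mathbf L_i$, $\mathbf R_j$ and the piece are pairwise disjoint, so it also gives $size(\mathbf B^{ij})\le size(\mathbf B)$.

If $\mathbf B$ has non-trivial copies in $(i,j)$ and in a later piece, then it crosses $j$. So it has at most $q(\mathbf B)+1$ non-trivial copies. Moreover,
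$$size(\mathbf B^{ij})\le K^2\,size\big(\mathbf B\cap(\mathbf L_j\setminus\mathbf L_i)\big).$$
The sets $\mathbf L_j\setminus\mathbf L_i$ are disjoint, so the last factor exceeds $\sqrt{size(\mathbf B)}$ for at most one piece. This gives (b). □

*Proof of Theorem 3(a).* Take the junction tree of a minimal optimal triangulation of $\hat{\mathcal G}_T$. Let $\mathbf I$ have first slice $a$ and last slice $b$. A clique $\mathbf B$ crosses $c$ only if its time range meets $[a+c-\rho,\,b+c+\rho]$. By Lemma 1, this happens for at most $r(|\mathbf B|+|\mathbf I|)$ indices $c$.

Put $\beta=size(\mathbf B)$. Then $\mu(\mathbf B)\log\beta\le4\beta\log K$. This is clear if $\beta\le K^4$, and otherwise follows because $\log\beta/\sqrt\beta$ decreases for $\beta\ge16$. Also $\mu(\mathbf B)|\mathbf I|\le\beta\log K$. So the sum of $\mu(\mathbf B)$ over all pairs $(\mathbf B,c)$ such that $\mathbf B$ crosses $c$ is at most $5r\,\omega_T\log K$.

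Some residue class of $c$ modulo $S$ carries at most a fraction $1/S$ of this sum. Cut at its admissible indices. This produces $T/S-O(1)$ translates of $\mathcal B(\mathbf I_0,\mathbf I_S)$. By Lemma 2, trivial copies are not maximal cliques of their triangulations. Lemma 3 now gives
$$\big(T/S-O(1)\big)\,S\lambda_S\le\Big(1+\frac{5r\log K}{S}\Big)\omega_T .$$
Divide by $T$ and let $T\to\infty$. □

### 4.2 Finding an optimal periodic triangulation

**Lemma 4.** *There is an absolute constant $c_0$ such that, for every $T$, each clique of a minimal optimal triangulation of $\hat{\mathcal G}_T$ has size at most $s^{c_0}$.*

*Proof.* All constants in this proof are absolute. Let $\mathbf C$ be a clique of largest size $\beta$, and let $w=r(\log\beta+\log K)$. By Lemma 1, each clique and each $\mathbf I_c$ lies within $w$ consecutive slices.

Choose $i$ so that $\mathbf I_i$ ends $\rho+1$ slices before $\mathbf C$ begins. Choose $j$ so that $\mathbf I_j$ begins $\rho+1$ slices after $\mathbf C$ ends. Then $\mathbf C\subseteq\mathbf R_i\cap\mathbf L_j$. If $i$ is not admissible, $\mathbf C$ is within $O(w)$ slices of time 0, and we replace $i$ by $-\infty$. We treat $j$ symmetrically.

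The middle piece $(i,j)$ occupies $O(w)$ slices. Restricting the sets $\mathbf X_t\cup\mathbf X_{t+1}\cup\mathbf I_i\cup\mathbf I_j$ to it gives a tree decomposition of total size $O(ws^4)$. Decompose the outer pieces by Lemma 3, and glue.

In the outer pieces, the copies of $\mathbf C$ are trivial, and every trivial copy is contained in a middle bag. The maximal cliques that cross a cut lie in a window of $O(w)$ slices, so by (F1) there are $O(hw)$ of them. Optimality gives
$$\omega_T\le\omega_T-\beta+O(hw)K^2\sqrt\beta+O(ws^4).$$
Since $K\le s$ and $r<2h\le2\log s$, we get $\sqrt\beta\le s^{O(1)}\log\beta$. The result follows. □

*Proof of Theorem 2(a) and of membership in PSPACE.* Put $b=\lceil c_0\log s\rceil$ and $w=rb$. Define a finite directed multigraph $D$ as follows.

* Its vertices are the minimal interfaces with at most $b$ nodes, up to a shift. By Lemma 1 there are at most $M=(hw+1)^b=s^{O(\log\log s)}$ of them.
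* Its arcs are the pairs $\mathbf J\prec\mathbf J'$ of such interfaces that lie together within $w$ consecutive slices, up to a common shift.
* An arc has *cost* $opt(\mathcal B(\mathbf J,\mathbf J'))$. Its *advance* is the first time of $\mathbf J'$ minus the first time of $\mathbf J$.

A nonempty closed walk of total advance $p$ lifts to a chain $\mathbf J_0\prec\dots\prec\tau^p\mathbf J_0$. Since $\mathbf L(\mathbf J_0)\subsetneq\tau^p\mathbf L(\mathbf J_0)$, we have $p\ge1$. Gluing gives a $p$-periodic triangulation whose rate is at most the ratio of cost to advance. So this ratio is at least $\lambda$.

Conversely, let $H$ be a minimal optimal triangulation of $\hat{\mathcal G}_T$, with $T$ large. Let $\mathbf W_1,\mathbf W_2,\dots$ be the intersections of consecutive cliques along a spine. By Lemmas 1 and 4, each has at most $b$ nodes, and two consecutive ones lie within $w$ slices. Keep a consecutive subsequence that avoids the first and last $\rho+1$ slices and runs from time $O(1)$ to time $T-O(1)$.

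Each remaining $\mathbf W_a$ is an interface. The nodes of $\mathbf L(\mathbf W_a)$ occur only on the $\mathbf X_0$ side of the corresponding tree edge. So they avoid $\mathbf W_{a+1}$, and $\mathbf L(\mathbf W_a)\subseteq\mathbf L(\mathbf W_{a+1})$. Put
$$\mathbf F_a=\mathbf R\big(N(\mathbf L(\mathbf W_a))\big),\qquad\mathbf J_a=N(\mathbf F_a)\subseteq\mathbf W_a .$$
Every node of $\mathbf J_a$ has a neighbor in $\mathbf L(\mathbf W_a)$ and one in $\mathbf F_a$, so $\mathbf J_a$ is a minimal interface. The sets $\mathbf F_a$ decrease, so the sets $\mathbf L(\mathbf J_a)$ increase. After deleting repetitions, the $\mathbf J_a$ form a walk in $D$ of advance $T-O(1)$.

Each $\mathbf J_a$ is a clique of $H$. The graph $H$ has no edge from $\mathbf L(\mathbf J_a)$ to a node outside $\mathbf L(\mathbf J_a)\cup\mathbf J_a$, since deleting all such edges would leave a smaller triangulation. By Lemma 2, the maximal cliques induced by $H$ on the blocks of the walk are then distinct maximal cliques of $H$. So the walk costs at most $\omega_T$.

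Split the walk into simple cycles and one simple path, and let $T\to\infty$. We find that the least ratio of a simple cycle of $D$ is at most $\lambda$, hence equal to $\lambda$. That cycle gives a triangulation of rate $\lambda$ and period at most $wM$.

To test whether $\lambda<\theta$, guess a closed walk of at most $M$ arcs, one arc at a time. Store only its first and current vertices, its length, its cost and its advance. Each block has polynomially many nodes, so its optimum is computable in polynomial space. The theorem of Savitch (1970) removes the nondeterminism. □

## 5 Lower bounds

Our reduction composes three polynomial transformations. A circuit becomes a periodic independent set problem, this problem becomes an undirected template, and the template becomes a simple dBN. We begin with the last step, which all our constructions share.

### 5.1 From templates to simple dBNs

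A *template* is a connected, shift-invariant graph $\mathcal G$ with finite connected slices, whose edges lie within a slice or between consecutive slices, and whose cardinalities are powers of 2. The definitions and results above apply to templates, with $\lambda=\lim\omega_T/T$.

Replace each node of cardinality $2^e$ by $e$ binary *twins* without parents. For each pair of twins of the same node, or of two adjacent nodes, add a binary common child in the later of their slices. This is a simple dBN. Let $\mathcal G^*$ be its moral graph, $\lambda^*$ its optimal rate, and $\kappa$ the number of children per slice.

**Lemma 5.** *(a) A $p$-periodic triangulation of $\mathcal G$ of rate $x$ gives one of $\mathcal G^*$ of rate at most $x+8\kappa$.*

*(b) A tree decomposition of the twins of $\mathcal G^*[0,T]$ gives one of $\mathcal G[0,T]$, with no bag increasing in size.*

*(c) If all cardinalities in $\mathcal G$ are at least 4, then equality holds in (a), and $\lambda^*=\lambda+8\kappa$.*

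*Proof.* For (a), replace the nodes by their twins and attach one triangle per child.

For (b), keep in each bag the nodes all of whose twins are present. The twins of two adjacent nodes form a clique, so every edge is covered. An intersection of subtrees is a subtree, so this is a tree decomposition.

For (c), each pair of parents lies in a triangle of twins. So no maximal clique on the twins is absorbed by the triangle of a child, and equality holds in (a). Children are simplicial, so a minimal triangulation adds no edge at them. With (F2) and (b), this gives $opt(\mathcal G^*[0,T])\ge opt(\mathcal G[0,T])+8\kappa T$. The reverse inequality holds up to $O(1)$, by the construction in (a). □

### 5.2 From circuits to independent sets

A *layered graph* $\Gamma$ has nodes $v_{i,t}$, with $1\le i\le n$ and $t\in\mathbb Z$. It is invariant under $t\mapsto t+1$, and its edges lie within a layer or between consecutive layers. Let $\alpha(\Gamma)$ be the limit, as $T\to\infty$, of the independence number of $T$ consecutive layers divided by $T$.

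For a circuit $\Phi:\{0,1\}^m\to\{0,1\}^m$, let $\ell$ be the least positive integer such that the first bit of $\Phi^{\ell-1}(0)$ is 1. Put $\ell=\infty$ if there is none. Deciding whether $\ell<\infty$ is PSPACE-hard: let $\Phi$ perform one step of a polynomial-space machine, with 0 coding the initial configuration and the first bit signalling acceptance.

Hardness of periodic independent set is known (see Marathe et al., 1998). We need the following exact form, which uses the conflict graph of Feige et al. (1996).

**Lemma 6.** *There is a constant $\Delta$ with the following property. From $\Phi$ one can build in polynomial time an integer $g$ and a layered graph $\Gamma$ of maximum degree at most $\Delta$ such that $\alpha(\Gamma)=g+1/\ell$. The number $n$ exceeds $\Delta+1$ and is linear in the size of $\Phi$. The value $\alpha(\Gamma)$ is attained by a periodic independent set, and there is an explicit independent set of period 1 with $g$ nodes per layer.*

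*Proof.* Let $\Psi(x,y)$ be 0 if the bit $y$ or the first bit of $x$ is 1, and $\Phi(x)$ otherwise. Realize $\Psi$ with $g$ gates of fan-in and fan-out at most 2, with a separate gate for each output. Add idle gates if needed to make $n$ large. Take one copy of $\Psi$ for each $t$, with inputs $x_t,y_t$ and outputs $x_{t+1}$.

Layer $t$ has a node for each gate of copy $t$ and each correct assignment to the inputs and output of that gate. It also has a *bonus* node, which assigns 1 to the first bit of $x_t$. Two nodes are adjacent if their assignments conflict. Degrees are bounded, and the nodes of one gate form a clique.

The computation with $y_t=1$ and $x_t=0$ for all $t$ selects $g$ nodes per layer. If $\ell<\infty$, the computation through 0 with $y_t=0$ has period $\ell$, and allows one bonus node per period as well.

Conversely, consider an independent set in $T$ layers. Call a layer *faulty* if one of its gates has no selected node. Suppose that bonus nodes are selected at times $t<t'$, and that none of the layers $t,\dots,t'-1$ is faulty. Then $x_{t+1}=0$, and each later step up to $t'$ either applies $\Phi$ or resets to 0. Hence $t'-t\ge\ell$. With $f$ faulty layers, there are thus at most $f+T/\ell+1$ bonus nodes and at most $gT-f$ other nodes. □

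### 5.3 From independent sets to triangulations

We place all nodes on parallel paths, which we call rails. Advancing along a rail costs one large table. One such table can be saved by jumping over a node and eliminating it in a small table on the side. The construction makes this profitable exactly for independent sets of $\Gamma$.

The template $\mathcal G_\Gamma$ has nodes $v_{i,t}$ and $u_{i,t}$, all of cardinality $d=32$. Its edges are:

1. the edges of $\Gamma$;
2. the *rail edges* $u_{i,t-3}v_{i,t}$ and $v_{i,t}u_{i,t+3}$;
3. the edges $u_{i,t}u_{i,t+3}$, the edges $u_{i,t}u_{i+1,t}$ for $i<n$, and the edges $u_{1,t}u_{1,t+1}$;
4. edges from $v_{i,t}$ to the first $\Delta+1-\deg_\Gamma(v_{i,t})$ nodes of the list $u_{i,t},u_{i+1,t},\dots$, with first indices taken modulo $n$.

Every $v$-node has degree $\delta=\Delta+3$, and all degrees are bounded. Slice $t$ consists of layers $3t$, $3t+1$ and $3t+2$, and is connected.

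The rail edges form $k=6n$ disjoint two-way infinite paths, each with exactly one node per slice. For $c\in\mathbb Z_6$, rail $(i,c)$ is the one containing the nodes $u_{i,t}$ with $t\equiv c \pmod 6$. Put $\gamma=d^{k+1}-d^{\delta+1}>0$.

**Proposition 3.** *The optimal rate of $\mathcal G_\Gamma$ is $kd^{k+1}-3\gamma\,\alpha(\Gamma)$.*

This follows from the next two lemmas, since $\alpha(\Gamma)$ is attained by a periodic set.

**Lemma 7.** *An independent set $\mathbf A$ of $\Gamma$, with period $p$ and on average $a$ nodes per layer, gives a $p$-periodic triangulation of $\mathcal G_\Gamma$ of rate $kd^{k+1}-3\gamma a$. If $p=1$, it completes all translates of a minimum interface.*

*Proof.* We sweep a *front*, which contains one node of each rail. A move replaces one node of the front by a later node of the same rail. It creates a bag consisting of the old front and the new node. Round $t$ has three steps, each performed in increasing order of $i$.

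1. For each $v_{i,t+1}\notin\mathbf A$, move from $u_{i,t-2}$ to $v_{i,t+1}$.
2. For each $v_{i,t}\in\mathbf A$, jump from $u_{i,t-3}$ to $u_{i,t+3}$. Attach to the bag of this move a leaf bag containing $v_{i,t}$ and its neighbors.
3. For each $v_{i,t-1}\notin\mathbf A$, move from $v_{i,t-1}$ to $u_{i,t+2}$.

A node $v_{i,t}\notin\mathbf A$ is on the front throughout step 2 of rounds $t-1$, $t$ and $t+1$. A node $u_{i,t}$ is on the front from the end of round $t-2$ to the end of round $t+1$. It follows that every edge avoiding $\mathbf A$ lies in the bag of a move. As $\mathbf A$ is independent, all neighbors of a node of $\mathbf A$ lie in the bag of its jump. We therefore have a tree decomposition.

Each node outside $\mathbf A$ accounts for one maximal clique of size $d^{k+1}$, and each node of $\mathbf A$ for one of size $d^{\delta+1}$. This gives the rate. Each front is a complete interface with $k$ nodes, and it is minimum because there are $k$ disjoint rails. If $p=1$, its translates are also fronts. □

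**Lemma 8.** *For the template $\mathcal G_\Gamma$ and every $T\ge1$, there is an independent set $\mathbf A$ of $\Gamma$ within slices $0,\dots,T$ such that $\omega_T\ge kTd^{k+1}-\gamma|\mathbf A|$.*

*Proof.* Take the junction tree of a minimal optimal triangulation of $\hat{\mathcal G}_T$, with a spine $\mathbf C_1,\dots,\mathbf C_q$. Put $\mathbf C_0=\mathbf X_0$. Let $\mathbf D_a$ be the set of nodes that occur in the branches hanging from $\mathbf C_a$ but in no clique of the spine. The sets $\mathbf C_a\setminus\mathbf C_{a-1}$ and $\mathbf D_a$ partition the $kT$ nodes outside $\mathbf X_0$. We assign the nodes of these two sets to $a$.

Fix $a$, and write $\mathbf C=\mathbf C_a$, $\mathbf D=\mathbf D_a$ and $|\mathbf C|=k+e$. The set $\mathbf C_{a-1}\cap\mathbf C$ meets every rail, so $|\mathbf C\setminus\mathbf C_{a-1}|\le e$. Also $e\ge1$, because $\mathbf C$ strictly contains its intersection with an adjacent spine clique, or else contains both end slices.

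We have $N(\mathbf D)\subseteq\mathbf C$, and $\mathbf D$ avoids the end slices. Call a maximal subpath of a rail inside $\mathbf D$ a *run*. Each run is enclosed by two nodes of $\mathbf C$, so there are at most $e$ runs. Call a rail *quiet* if it meets $\mathbf C$ exactly once. Quiet rails avoid $\mathbf D$, and at most $e$ rails are not quiet.

*Case $e=1$.* Suppose that $u_{i,t}\in\mathbf D$. Its neighbors $u_{i,t-3}$ and $u_{i,t+3}$ belong to $\mathbf C\cup\mathbf D$ and lie together on another rail. Two rails would then not be quiet, which is impossible. So $\mathbf D$ is empty or is a single $v$-node.

In the latter case, put this node in $\mathbf A$. Its neighbors all lie in $\mathbf C$, so a branch at $\mathbf C$ has a clique of size at least $d^{\delta+1}=d^{k+1}-\gamma$. Thus $\mathbf C$ and its branches cost at least $d^{k+1}$ per assigned node, less $\gamma$ if a node was put in $\mathbf A$.

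*Case $e\ge2$.* We claim that each run has at most $7e$ nodes. If $e\ge n$, then $|\mathbf C|\le7e$, and the claim follows from Lemma 1 with $r=1$.

If $e<n$, consider a run on rail $(i,c)$. Choose a quiet rail $(i',c)$ with $|i-i'|$ least. The rails $(i,c),\dots,(i',c)$ number at most $e+1$, so they contain at most $2e+1$ nodes of $\mathbf C$. For each $u_{i,t}$ in the run, the path $u_{i,t},\dots,u_{i',t}$ starts in $\mathbf D$ and ends outside it, so it meets $\mathbf C$. These paths are disjoint. The run therefore has at most $2e+1$ nodes of type $u$, and at most $4e+3\le7e$ nodes in all.

So at most $e+7e^2\le32^{e-1}$ nodes are assigned to $a$. The clique $\mathbf C$, of size $d^{k+e}$, alone costs at least $d^{k+1}$ per assigned node.

Summing over $a$ gives the inequality. The set $\mathbf A$ is independent, because its nodes lie outside the spine and their neighbors lie in it. □

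*Proof of hardness in Theorem 1.* Apply Lemma 5 to $\mathcal G_\Gamma$. We obtain a simple dBN of bounded degree with $h=\Theta(n)$. By Lemma 6 and Proposition 3,
$$\lambda^*=\theta-\frac{3\gamma}{\ell},\qquad\text{where }\theta=kd^{k+1}-3\gamma g+8\kappa .\tag{2}$$
So $\lambda^*<\theta$ if and only if $\ell<\infty$.

The integer $\theta$ is the rate of the 1-periodic triangulation given by Lemmas 6, 7 and 5. In that triangulation, the $5k$ twins of a front and all their translates are complete. They form minimum interfaces, since the rails give $5k$ disjoint paths. □

*Proof of Theorem 2(b).* Let $2^{m-1}<\ell<2^m$. An $m$-bit counter, with a first bit that is raised when the count reaches $\ell-1$, is a circuit of size $O(m)$ realizing this value of $\ell$. Changing $\ell$ only exchanges identity and negation gates, so $n$ and $\gamma$ depend only on $m$. Also $h=\Theta(m)$.

The integer $3\gamma=2^{O(m)}$ has $O(1)$ prime factors above $2^{m-1}$. For large $m$ we can thus choose $\ell$ to be a prime that does not divide $3\gamma$. If a $p$-periodic triangulation has rate $\lambda^*$, then $p\lambda^*$ is an integer. By (2), $\ell$ divides $p$. Hence $p\ge2^{\Omega(h)}$. □

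### 5.4 Minimum fill-in

*Proof of Theorem 4.* Take $\mathcal G_\Gamma$ with binary nodes, which we call *light*. Add a *clock* path $(z_j)_{j\in\mathbb Z}$ whose nodes have $\nu=12k$ twins each, and put $z_j$ in layer $\lfloor j/(2n)\rfloor$. With $j(i,t)=2(nt+i-1)$, join $v_{i,t}$ to $z_{j(i,t)}$, and join $u_{i,t}$ to both $z_{j(i,t)}$ and $z_{j(i,t)+2}$. We use the simple dBN of this template, which has polynomial size.

The *weight* of an edge is the number of pairs of twins it stands for, namely $1$, $\nu$ or $\nu^2$. We do not count the edges of the clock path. Give each light node the *nominal weight* $k+\nu$, and each clock node the nominal weight $k\nu$.

For the upper bound, run the sweep of Lemma 7 with the clock as one more rail. In step 2 of round $t$, advance the clock one node at a time from $z_{2nt}$ to $z_{2n(t+1)}$. Jump over $v_{i,t}\in\mathbf A$ while the clock is at $z_{j(i,t)}$. Each move creates edges of exactly the nominal weight of the new node. Each node of $\mathbf A$ contributes $\delta+\nu$, and so saves $k-\delta$.

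For the lower bound, take any triangulation of $\hat{\mathcal G}_T$, with a spine as in Lemma 8. Each node of $\mathbf C_a\setminus\mathbf C_{a-1}$ is adjacent to all of $\mathbf C_{a-1}\cap\mathbf C_a$, which meets all $k+1$ rails. These edges pay its nominal weight.

Now consider the components of the template on the nodes outside the spine. Those consisting of a single $v$-node form an independent set $\mathbf A$, and each pays $\delta+\nu$. Let $\mathbf Q$ be any other component. It contains a clock node, a $u$-node or two $v$-nodes. So the first and last clock nodes of $\mathbf Q\cup N(\mathbf Q)$ are at distance at least 2 along the clock. They belong to $N(\mathbf Q)$, which lies in a spine clique, so the triangulation joins them. Hence every node of $\mathbf Q$ is equal, or adjacent in the template, to a node lying on a cycle of clock nodes.

Suppose there are $\phi$ edges between non-consecutive clock nodes. A 2-connected chordal graph on $x\ge3$ nodes has at least $2x-3$ edges, and at least $x-2\ge x/3$ of them are not path edges. So at most $3\phi$ clock nodes lie on cycles of clock nodes. Each has at most three light neighbors in the template. The components $\mathbf Q$ therefore contain at most $12\phi$ nodes in all. Their nominal weight is at most $12\phi k\nu=\phi\nu^2$, which the $\phi$ edges pay. The total weight is thus at least the nominal weight of the nodes outside $\mathbf X_0$, less $(k-\delta)|\mathbf A|$.

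Both bounds transfer to the dBN. Passing to twins turns an added edge of weight $x$ into $x$ added edges. Conversely, restrict a periodic triangulation of the dBN to the twins in slices $0,\dots,T$ and apply Lemma 5(b). Then add each end slice to the bags that meet it. The last step adds $O(1)$ edges, since edges have bounded span.

The least number of added edges per slice is therefore a constant minus $3(k-\delta)\alpha(\Gamma)$. By Lemma 6, the 1-periodic sweep can be improved if and only if $\ell<\infty$. □

### 5.5 The cost of short periods

*Proof of Theorem 3(b).* Let $k\ge32$ be a power of 2, and let $q=k/2$. The template has binary nodes $x_{i,t}$ for $i\in\mathbb Z_k$, and nodes $y_t$ of cardinality $k^2$. Its edges are
$$x_{i,t}x_{i+1,t},\qquad x_{i,t}x_{i,t+1},\qquad y_ty_{t+1},\qquad y_tx_{t,t},$$
with first indices modulo $k$. The shift maps $x_{i,t}$ to $x_{i+1,t+1}$ and $y_t$ to $y_{t+1}$. The $k$ paths $(x_{i,t})_t$ and the path $(y_t)_t$ are disjoint rails, so $K=k^22^k$.

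*A cheap triangulation.* Let $\eta_a(i)=aq+\mathrm{dist}(i,aq)$, where distance is measured on the cycle $\mathbb Z_k$. The front with heights $\eta_a$ contains $x_{t,t}$ for all $aq\le t\le(a+1)q$. At this front, jump from $y_{aq}$ to $y_{(a+1)q}$, which creates a bag of size $k^2K$. Attach to it, by its last bag, the path of bags
$$\{y_{aq},y_t,y_{t+1}\}\cup\{x_{t',t'}:aq<t'<(a+1)q\},\qquad aq<t<(a+1)q .$$

Then move from $\eta_a$ to $\eta_{a+1}\ge\eta_a$, always raising by one a lowest coordinate that is below its target. Adjacent targets differ by 1, so a node $x_{i,t}$ leaves the front only after $x_{i\pm1,t}$ have entered it. All edges are therefore covered. There are $kq$ such moves, each with a bag of size $2K$. Repeating this with period $q$ gives
$$\lambda\le2kK+k^2K/q+k^62^q\le5kK .$$

*An unavoidable clique.* Suppose that a tree decomposition of a sufficiently long window has all bags of size less than $k^2K$. Take two disjoint subwindows of $\log(k^2K)$ slices each. Within a subwindow, the slices provide that many disjoint paths between any two rail segments, so no intersection of adjacent bags separates them. The subtrees of the $k+1$ segments therefore meet pairwise. By the Helly property of subtrees, some bag meets all of them.

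Consider the tree path between the two bags obtained in this way. Every bag on it, and every intersection of consecutive bags, meets every rail. The two end bags contain $y$-nodes from different subwindows, so some bag on the path contains two $y$-nodes. Its size is at least $k^42^k=k^2K$, a contradiction.

Now apply Lemma 5. The resulting simple dBN has $h=\Theta(k)$ and $\lambda^*\le5kK+8\kappa\le6kK$. By Lemma 5(b), each of its $p$-periodic triangulations has a clique of size at least $k^2K$. The rate of such a triangulation is at least $k^2K/p\ge\frac{k}{6p}\lambda^*$. □

## 6 Conclusion

For connected dBNs, the least total clique size per slice is attained by a periodic triangulation. The period can be exponential, and the associated decision problem is PSPACE-complete. Minimum interfaces reduce the approximate problem to a single static triangulation of polynomial size. For binary variables and connected slices, placing them $O(h/\varepsilon)$ slices apart loses only a factor $1+\varepsilon$, whereas every triangulation that repeats at each slice can lose a factor $\Omega(h)$.

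Two gaps remain. For binary variables, the largest period that can be necessary lies between $2^{\Omega(h)}$ and $2^{O(h\log h)}$. We also do not know whether the factor $r$ in Theorem 3(a) is needed when the slices are not connected.
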